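# Exact Predictive Consensus of Identical Linear Agents with Input Constraints and Varying Delays: Region of Attraction and a Sharp Instability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper treats consensus of identical, stabilizable, discrete-time linear agents over directed networks with varying delays, losses and switching links. The inputs lie in compact convex neighborhoods of the origin, and the agents measure their own states and share a clock. For fixed undirected graphs, Wei, Liu and Shi showed that distributed model predictive control (DMPC) brings such agents to a neighborhood of the consensus set. We give a DMPC protocol that reaches exact consensus at an exponential rate in two situations.

First, let every agent hear from every other, possibly through relays, within $T$ steps, where an upper bound on $T$ is known. The protocol then succeeds for any system matrix $A$ from an explicit convex set of initial states. Up to its boundary, this set is maximal among regions that depend only on the disagreement and that a deterministic protocol can guarantee on all such networks.

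Second, let any two agents merely hear from a common agent in each window of $D$ steps. The protocol then succeeds from a neighborhood of the consensus set if $\rho(A)^D<2$. For three or more agents, this condition is necessary for every deterministic protocol. Both convergence results are global when $\rho(A)\le1$.

## I. Introduction

A multi-agent system (MAS) reaches consensus when its agents agree on a trajectory by exchanging information. Input bounds and delays obstruct this most severely for unstable agents. Their disagreement grows while messages are in transit, and bounded inputs cannot remove it once it is too large.

Wei, Liu and Shi [1] studied this problem for identical linear agents on a fixed undirected graph. Their main theorem states convergence to a neighborhood of the consensus set. It needs a gain that stabilizes every nonzero Laplacian mode and a prediction horizon longer than the delays, and recursive feasibility needs a further spectral condition. They propose time-varying and unbalanced networks as future work. We obtain exact consensus without these three conditions, include such networks, and show where the resulting guarantees cannot be improved.

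### A. Related work

For saturated agents with $\rho(A)\le1$, global and semi-global results are given in [2], [3]. Local results for stochastic topologies appear in [4]. Without input bounds, the instability tolerated by a static gain depends on the Laplacian spectrum [5]. Leader-following consensus of exponentially unstable agents over jointly connected networks is studied in [6].

Table I lists recent DMPC results. The closest is that of Han, Hou and Ong [10], who obtain exact output consensus with delays on jointly strongly connected networks. The methods [7]–[10] cover heterogeneous agents and state constraints, which we do not. In [7], [8], [10], however, the common trajectory is constant or periodic. For exponentially unstable agents with bounded inputs, such a target cannot be reached from all states near the consensus set.

**Table I. DMPC consensus results.**

| Method | Agents and target | Network | Delays | Conclusion |
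|---|---|---|---|---|
| [1] | identical linear | fixed, undirected | bounded | neighborhood |
| [7] | nonlinear, periodic target | undirected | none | asymptotic |
| [8] | linear, equilibrium target | fixed, undirected | none | asymptotic |
| [9] | nonlinear, explicit for integrators | jointly rooted | none | asymptotic |
| [10] | linear, periodic target | jointly strongly connected | bounded | asymptotic |
| This paper | identical linear, target may be unstable | latency at most $D$, or $D$-nonsplit with $\rho(A)^D<2$ | varying, with losses | exponential, with converses |

Several of our tools are borrowed. Agreeing on a free trajectory and tracking it locally follows [11], [10]. The input parametrization and cost are those of [12], [1], and lengthening a horizon online goes back to [13]. Null controllable regions are studied in [14], and consensus targets are chosen by intersecting attainable sets in [15].

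Our reference update is the amortized midpoint rule of Charron-Bost, Függer and Nowak [16]. Függer, Nowak and Schwarz [17] proved that its contraction factor $1/2$ is optimal for algorithms whose limit lies in the convex hull of the initial values. We use their networks and their halving step. Our impossibility result assumes nothing about the limit, and it also settles the borderline case.

### B. Contribution

All results assume the agent model described in the abstract and concern deterministic protocols.

1. **Exact consensus.** One protocol gives recursive feasibility and exponential consensus in both situations above (Theorem 1). It uses any stabilizing gain and any initial horizon, which it may lengthen finitely many times.
2. **Maximal region.** For networks of latency $T$, its region $\mathcal R_T$ is maximal in the sense above (Theorem 2), although the protocol knows only an upper bound on $T$. On a known fixed strongly connected graph with bounded delays, any protocol that keeps the disagreement bounded can be converted into an exact one, with an arbitrarily small loss of region (Corollary 1).
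3. **Sharp threshold.** For at least three agents, consensus from a neighborhood of the consensus set on all $D$-nonsplit networks is achievable if and only if $\rho(A)^D<2$ (Corollary 2). For controllable agents with $1<\rho(A)^D<2$, the optimal worst-case rate is $\rho(A)2^{-1/D}$.

Sections II and III set up the problem and the network classes. Section IV gives the protocol and Section V the proofs. Examples and conclusions follow in Sections VI and VII.

### C. Notations

We write $\rho(\cdot)$ for the spectral radius, $\|\cdot\|$ for the maximum norm and its induced norm, and $\|c\|_P^2=c^{\mathrm T}Pc$. Sums of sets are Minkowski sums. For a finite set of vectors, $\operatorname{mid}$ is the average of its componentwise minimum and maximum. For $\mathbf x=\operatorname{col}(x_1,\dots,x_M)$, the disagreement is $\delta(\mathbf x)=\max_{i,j}\|x_i-x_j\|$. The consensus set is $\mathcal C=\{\mathbf x:\delta(\mathbf x)=0\}$.

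## II. Preliminaries

### A. Communication graph

Let $\mathcal V=\{1,\dots,M\}$. A *network* is a set of deliveries $(j,s,i,t)$ with $s<t$. Such a delivery means that the packet broadcast by $j$ at time $s$ reaches $i$ at time $t$, before $i$ acts and broadcasts at that time. This allows directed and switching links, link-dependent delays, reordering and losses. The network is not known in advance.

### B. Problem formulation

The agents obey
$$x_i(t+1)=Ax_i(t)+Bu_i(t),\qquad x_i(t)\in\mathbb R^n,\quad u_i(t)\in\mathcal U_i\subset\mathbb R^m. \tag{1}$$

**Assumption 1.** The pair $(A,B)$ is stabilizable. Each $\mathcal U_i$ is compact and convex, with the origin in its interior.

**Assumption 2.** Agent $i$ knows $(A,B)$ and $\mathcal U_i$ and measures $x_i$. The agents share a clock and an integer $D\ge1$, and packets carry time stamps.

Both assumptions are in force throughout. The requirement on $\mathcal U_i$ is more specific than the one stated in [1], and it holds in both examples there.

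A *protocol* determines the input $u_i(t)\in\mathcal U_i$ and the packet of agent $i$ from $i$, $t$, its own states up to time $t$, and the deliveries to it up to time $t$. It is deterministic, but no linearity, continuity or limit on memory or packet size is imposed. It *reaches consensus* if $\delta(\mathbf x(t))\to0$.

### C. Null controllable sets

Choose real coordinates with $A=\operatorname{diag}(A_u,A_0)$, where the eigenvalues of $A_u$ have modulus greater than one and $\rho(A_0)\le1$. Partition $x=\operatorname{col}(x^u,x^0)$ and $B=\operatorname{col}(B_u,B_0)$ accordingly. Let $\delta_u(\mathbf x)=\max_{i,j}\|x_i^u-x_j^u\|$, and define
$$\mathcal K_i=\Big\{-\sum_{k\ge0}A_u^{-k-1}B_uu(k):u(k)\in\mathcal U_i\Big\},\qquad \gamma_i(e)=\min\{s\ge0:e^u\in s\mathcal K_i\}.$$

The set $\mathcal K_i$ is compact and convex. It is a neighborhood of the origin because $(A_u,B_u)$ is controllable. Prepending a zero input shows that $A_u^{-1}\mathcal K_i\subseteq\mathcal K_i$. Hence $\gamma_i$ is sublinear, and there are constants $0<\gamma_-\le\gamma_+$ such that, for all $i$,
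$$\gamma_-\|e^u\|\le\gamma_i(e)\le\gamma_+\|e^u\|,\qquad \gamma_i(e)\le\gamma_i(Ae). \tag{2}$$

For nonempty $S\subseteq\mathcal V$, put
$$\varphi_S(t,\mathbf x)=\min_{p\in\mathbb R^n}\max_{j\in S}\gamma_j\big(A^t(x_j-p)\big),\qquad \mathcal R_T=\{\mathbf x:\varphi_{\mathcal V}(T,\mathbf x)<1\}. \tag{3}$$

By (2), the minimum is attained, and $\varphi_S(t,\mathbf x)$ is nondecreasing in $S$ and $t$. The function $\varphi_{\mathcal V}(T,\cdot)$ is sublinear, is unchanged by adding an element of $\mathcal C$, and vanishes exactly where $\delta_u=0$. So $\mathcal R_T$ is an open convex neighborhood of $\mathcal C$, with closure $\overline{\mathcal R}_T=\{\varphi_{\mathcal V}(T,\cdot)\le1\}$.

If $\rho(A)\le1$, the block $A_u$ is absent. Then $\gamma_i$, $\varphi_S$ and $\delta_u$ are zero, and $\mathcal R_T=\mathbb R^{Mn}$.

## III. Delayed communication among the agents

Let $\mathcal H_i(s,t)$ consist of $i$ and of every agent joined to $i$ by a chain of deliveries inside $[s,t]$. In a chain, each packet is sent no earlier than the preceding one is received.

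**Definition 1.** A network has *latency at most $T$* if $\mathcal H_i(0,T)=\mathcal V$ for all $i$. It is *$D$-nonsplit* if, for all $i,j$ and all $k\ge0$,
$$\mathcal H_i(kD,(k+1)D)\cap\mathcal H_j(kD,(k+1)D)\ne\emptyset .$$

**Remark 1.** A link $j\to i$ has delays at most $\bar\tau$ if, for every $s$, agent $i$ receives by time $s+\bar\tau$ a packet that $j$ sent at time $s$ or later. A fixed strongly connected graph of diameter $d$ with such links has latency at most $d\bar\tau$. This covers the networks of [1].

For switching networks, consider the graph of the deliveries begun and completed in each interval $[kL,(k+1)L]$. If all these graphs are strongly connected, the latency is at most $(M-1)L$. If each merely has a directed spanning tree, the network is $(M-1)L$-nonsplit. Indeed, in a product of $M-1$ rooted graphs with self-loops, any two nodes have a common in-neighbor [18].

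## IV. DMPC-based consensus protocol

In [1], agent $i$ applies $K(x_i-z_i)+c_i$, where $z_i$ is an average of its neighbors' predicted states. We keep this form and the cost on $c_i$, but generate $z_i$ differently.

### A. Initial reference

At every time $t<D$, agent $i$ broadcasts all pairs $(x_j(0),\mathcal U_j)$ that it knows. At time $t\le D$ it therefore holds the pairs indexed by $S_i(t)=\mathcal H_i(0,t)$. Abbreviate $\varphi_S(t)=\varphi_S(t,\mathbf x(0))$.

The agent applies zero input before its *start time* $t_i$. This is the first $t\ge0$ such that
$$t=D\qquad\text{or}\qquad\varphi_{S_i(t)}(t+1)\ge1. \tag{4}$$
Thus it waits for as long as its data show that waiting is safe.

With $S=S_i(t_i)$, let $p_i^1$ be the minimizer in $\varphi_S(t_i)$ that is closest, in the Euclidean norm, to $\operatorname{mid}\{x_j(0):j\in S\}$. It is unique because the minimizers form a closed convex set. Since (3) does not involve $p^0$, the $x^0$-block of $p_i^1$ equals that of the midpoint. Set
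$$\varepsilon_i=\tfrac12\big(1-\varphi_S(t_i)\big)\le\tfrac12 .$$

### B. Reference update

For $k\ge1$, agent $i$ sets two vectors equal to $p_i^k$ at time $kD$. Until time $(k+1)D$ it broadcasts them and replaces them by the componentwise minimum and maximum of the vectors received. Packets stamped before $kD$ are ignored. At time $(k+1)D$ it can therefore compute
$$p_i^{k+1}=\operatorname{mid}\{p_j^k:j\in\mathcal H_i(kD,(k+1)D)\}. \tag{5}$$

For $t\ge t_i$, let $k(t)=\max\{1,\lfloor t/D\rfloor\}$ and
$$z_i(t)=A^tp_i^{k(t)},\qquad e_i(t)=x_i(t)-z_i(t),\qquad \sigma_i(t)=1-\varepsilon_i/k(t).$$
The agent will use inputs in $\sigma_i(t)\mathcal U_i$. Each change of reference is thus accompanied by the release of some input authority.

### C. Design of the DMPC problem

Choose $P_i\succ0$ and any $K$ with $\rho(A_K)<1$, where $A_K=A+BK$. Choose a compact convex neighborhood $\Omega_i$ of the origin with
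$$A_K\Omega_i\subseteq\Omega_i,\qquad K\Omega_i\subseteq\mathcal U_i. \tag{6}$$
A small Lyapunov ellipsoid will do. The problem $\mathcal P_i(e,\sigma,N)$ is
$$\begin{aligned}
\min_{c(0),\dots,c(N-1)}\ &\sum_{l=0}^{N-1}\|c(l)\|_{P_i}^2\\
\text{s.t. }\ &\hat e(0)=e,\qquad \hat e(l+1)=A_K\hat e(l)+Bc(l),\\
&K\hat e(l)+c(l)\in\sigma\mathcal U_i\quad(0\le l<N),\qquad \hat e(N)\in\sigma\Omega_i .
\end{aligned}$$

**Algorithm 1** (agent $i$ at time $t$, with any initial horizon $N\ge1$).

1. Process the received packets, update the reference, and broadcast, as in Sections IV-A and IV-B.
2. If $t<t_i$, apply $u_i(t)=0$ and skip the remaining steps.
3. Let $N_i(t)$ be the least horizon, not below the previous one, for which $\mathcal P_i(e_i(t),\sigma_i(t),N_i(t))$ is feasible.
4. Apply $u_i(t)=Ke_i(t)+c_i(t)$, where $c_i(t)$ is the first element of the optimal solution.

If $\varepsilon_i\le0$ or no feasible horizon exists, the agent applies zero. This never happens under the hypotheses of Theorem 1.

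**Remark 2.** The agents need neither labels nor knowledge of $M$ or the graph. Packets hold at most $M$ pairs before time $D$. Afterwards they hold $2n$ numbers and a time stamp. Adding the same vector to all initial states leaves all inputs unchanged, so the common trajectory is not prescribed in advance.

## V. Theoretical analysis

For $t\ge t_i$, the error satisfies
$$e_i(t+1)=A_Ke_i(t)+Bc_i(t)+w_i(t),\qquad w_i(t)=A^{t+1}\big(p_i^{k(t)}-p_i^{k(t+1)}\big). \tag{7}$$
Put $\theta_i(t)=\sigma_i(t+1)-\sigma_i(t)$. Both $w_i(t)$ and $\theta_i(t)$ vanish unless $t+1=(k+1)D$ for some $k\ge1$. At such a *jump time*,
$$\theta_i(t)=\frac{\varepsilon_i}{k(k+1)} .$$
Since no input is applied before $t_i$, we also have $e_i(t_i)=A^{t_i}(x_i(0)-p_i^1)$, and so
$$\gamma_i(e_i(t_i))\le1-2\varepsilon_i. \tag{8}$$

### A. Recursive feasibility result

Let $\mathcal F_i^N$ be the set of $e$ for which $\mathcal P_i(e,1,N)$ is feasible.

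**Lemma 1.** Let $\sigma>0$ and $\theta\ge0$.

1. The set $\mathcal F_i^N$ is convex, and $\Omega_i\subseteq\mathcal F_i^N\subseteq\mathcal F_i^{N+1}$. The problem $\mathcal P_i(e,\sigma,N)$ is feasible exactly when $e\in\sigma\mathcal F_i^N$. Its solution is zero if $e\in\sigma\Omega_i$.
2. Let $(c(0),\dots,c(N-1))$ be feasible for $\mathcal P_i(e,\sigma,N)$, and let $w\in\theta\Omega_i$. Then $(c(1),\dots,c(N-1),0)$ is feasible for $\mathcal P_i(A_Ke+Bc(0)+w,\sigma+\theta,N)$.
3. Every compact subset of $\{e:\gamma_i(e)<1\}$ lies in some $\mathcal F_i^N$.

*Proof.* The constraints are convex and jointly homogeneous in $(e,c,\sigma)$. By (6), the zero sequence is feasible from $\sigma\Omega_i$, and any feasible sequence can be extended by a zero. This gives 1), and 2) for $w=0$.

For general $w$, add the trajectory $A_K^lw$. Its states lie in $\theta\Omega_i$ and its inputs in $\theta\mathcal U_i$. Since $\sigma X+\theta X=(\sigma+\theta)X$ for convex $X$, 2) follows.

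For 3), note that a compact subset of an open convex set lies in the convex hull of finitely many points of that set. By 1), it suffices to treat a single $e$ with $\gamma_i(e)<1$.

Split $A_0$ as $\operatorname{diag}(A_c,A_s)$, where the eigenvalues of $A_c$ have modulus one and $\rho(A_s)<1$. Let $A_1=\operatorname{diag}(A_u,A_c)$, with corresponding blocks $B_1$ and $e^1$. The pair $(A_1,B_1)$ is controllable. The states of this subsystem that can be steered to zero form the convex set
$$Z=\bigcup_{L\ge1}\Big\{-\sum_{k<L}A_1^{-k-1}B_1u(k):u(k)\in\mathcal U_i\Big\}.$$

Suppose $e^1\notin Z$. Then some nonzero row vector $\xi$ satisfies
$$\xi e^1\ge\sup_{y\in Z}\xi y=\sum_{k\ge0}\max_{u\in\mathcal U_i}\big(-\xi A_1^{-k-1}B_1u\big).$$
Since $\mathcal U_i$ contains a ball about the origin, $\xi A_1^{-k}B_1\to0$. Controllability then gives $\xi A_1^{-k}\to0$. As $A_c^{-1}$ has no eigenvalue inside the unit circle, $\xi=(\xi_u,0)$.

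The supremum therefore equals $h=\max_{y\in\mathcal K_i}\xi_uy>0$. But $\xi e^1=\xi_ue^u\le\gamma_i(e)h<h$, a contradiction.

So admissible inputs bring $e^1$ to zero in finite time. Under zero input the state then decays and enters $\Omega_i$. Any input sequence can be written as $K\hat e+c$, so $e\in\mathcal F_i^N$ for some $N$. ∎

**Lemma 2.** Consider a family of executions of Algorithm 1. Suppose there are $\underline\varepsilon>0$, $C_0$ and $\beta_0\in(0,1)$ such that, in each execution, for all $i$ and $t\ge t_i$,
$$\varepsilon_i\ge\underline\varepsilon,\qquad\|e_i(t_i)\|\le C_0,\qquad\|w_i(t)\|\le C_0\beta_0^t,\qquad\gamma_i(w_i(t))\le\tfrac12\theta_i(t). \tag{9}$$
Then there are $N^*$ and $t_0\ge D$, common to the family and independent of $N$, with two properties. The horizon $N_i(t)$ exists and is at most $\max\{N,N^*\}$ for all $t\ge t_i$. Moreover, $w_i(t)\in\theta_i(t)\Omega_i$ for all $t\ge t_0$.

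*Proof.* We have $\tfrac12\le\sigma_i(t)<1$ and $\sigma_i(t_i)=1-\varepsilon_i$. By (8),
$$\gamma_i\big(e_i(t_i)/\sigma_i(t_i)\big)\le\frac{1-2\varepsilon_i}{1-\varepsilon_i}\le1-\underline\varepsilon .$$

At a jump time, $\theta_i(t)\ge\underline\varepsilon/(t+1)^2$. Hence $w_i(t)/\theta_i(t)$ is bounded and tends to zero, uniformly over the family. This provides $t_0$.

All the vectors $e_i(t_i)/\sigma_i(t_i)$ and $w_i(t)/\theta_i(t)$ lie in a fixed compact subset of $\{\gamma_i<1\}$. By Lemma 1, they lie in $\mathcal F_i^{N^*}$ for some $N^*$.

Let $\bar N=\max\{N,N^*\}$. Then $N_i(t_i)\le\bar N$. If $N_i(t)\le\bar N$, Lemma 1 gives $A_Ke_i(t)+Bc_i(t)\in\sigma_i(t)\mathcal F_i^{\bar N}$. By (7) and convexity,
$$e_i(t+1)\in\sigma_i(t)\mathcal F_i^{\bar N}+\theta_i(t)\mathcal F_i^{\bar N}=\sigma_i(t+1)\mathcal F_i^{\bar N}.$$
Thus $N_i(t+1)\le\bar N$. ∎

### B. Consensus analysis

Two further lemmas control the tracking errors and the references.

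**Lemma 3.** Under the hypotheses of Lemma 2, let $\max\{\rho(A_K),\beta_0\}<\beta<1$. There are $t^\sharp$ and $C$, common to the family, such that $c_i(t)=0$ for $t\ge t^\sharp$ and $\|e_i(t)\|\le C\beta^t$ for $t\ge t_i$.

*Proof.* Let $V_i(t)$ be the optimal cost. For $t\ge t_0$, part 2) of Lemma 1 shows that the shifted solution is feasible at time $t+1$. So the horizon no longer changes, and
$$V_i(t+1)\le V_i(t)-\|c_i(t)\|_{P_i}^2. \tag{10}$$

The inputs, the jumps and the horizons are uniformly bounded. Hence so are $e_i(t_0)$ and $V_i(t_0)$. By (9) and (10), the sums of squares of $w_i$ and $c_i$ over $t\ge t_0$ are uniformly bounded. Since $\rho(A_K)<1$, (7) gives $\sum_{t\ge t_0}\|e_i(t)\|^2\le E$ with a uniform $E$.

Choose $\eta>0$ so that every $\tfrac12\Omega_i$ contains the closed ball of radius $\eta$, and put $t^\sharp=t_0+\lceil E/\eta^2\rceil$. At some time in $[t_0,t^\sharp]$ we have $\|e_i(t)\|\le\eta$, so $V_i(t)=0$. By (10), $V_i$ and $c_i$ remain zero.

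From $t^\sharp$ on, $e_i(t+1)=A_Ke_i(t)+w_i(t)$. The errors up to $t^\sharp$ are uniformly bounded, and the estimate follows from (9). ∎

Define
$$\kappa_1=\gamma_+\|A_u^D\|,\qquad\kappa_2=\frac{\kappa_1\|A_u^{-D}\|}{\gamma_-}\ge1,\qquad\kappa_3=12\gamma_+\kappa_2\sup_{k\ge1}\frac{k(k+1)}{2^k}\|A_u^{(k+1)D}\|,$$
$$r_D=\frac1{2\max\{\kappa_1,\kappa_3\}}. \tag{11}$$
If $\rho(A)^D<2$, then $\kappa_3$ is finite and $r_D>0$. If $A_u$ is absent, set $\kappa_1=\kappa_3=0$, $\kappa_2=1$ and $r_D=\infty$.

**Lemma 4.** Write $\delta=\delta(\mathbf x(0))$ and $\delta_u=\delta_u(\mathbf x(0))$, and suppose $\kappa_1\delta_u\le\frac12$.

1. On any network, $t_i=D$, $\varepsilon_i\ge\frac14$ and $\|e_i(D)\|\le\kappa_2\|A^D\|\delta$.
2. On a $D$-nonsplit network, for all $k\ge1$,
$$\|p_i^k-p_j^k\|\le6\kappa_22^{-k}\delta,\qquad\|p_i^{k+1}-p_i^k\|\le3\kappa_22^{-k}\delta. \tag{12}$$
The same bounds hold for the $u$-blocks, with $\delta_u$ in place of $\delta$.

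*Proof.* Taking $p=x_1(0)$ in (3) gives $\varphi_S(t)\le\varphi_{\mathcal V}(D)\le\kappa_1\delta_u\le\frac12$ for all $S$ and all $t\le D$. Hence $t_i=D$ and $\varepsilon_i\ge\frac14$.

Also $\gamma_i(A^D(x_i(0)-p_i^1))\le\kappa_1\delta_u$. By (2), the $u$-block of $x_i(0)-p_i^1$ has norm at most $\kappa_2\delta_u$. Its other block has norm at most $\delta$, because that block of $p_i^1$ is a midpoint. This proves 1). It also shows that the $p_i^1$ differ by at most $3\kappa_2\delta$, and their $u$-blocks by at most $3\kappa_2\delta_u$.

The rest is the argument of [16]. Fix a coordinate, and let $[a,b]$ be the range of the $p_j^k$ in it. Any two agents receive a common value $v$ in window $k$. By (5), both of their new values lie in $[\frac{a+v}2,\frac{b+v}2]$, so the length of the range is at least halved. Each agent's own value enters its midpoint, so it moves by at most $(b-a)/2$. Induction gives 2). ∎

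**Theorem 1.** Let the agents run Algorithm 1 in either of the following cases.

- **(a)** The network has latency at most $T$ for some $T\le D$, and $\mathbf x(0)\in\mathcal R_T$. Fix $\beta$ with $\rho(A_K)<\beta<1$.
- **(b)** The network is $D$-nonsplit, $\rho(A)^D<2$, and $\delta_u(\mathbf x(0))\le r_D$. Fix $\beta$ with $\max\{\rho(A_K),\rho(A)2^{-1/D}\}<\beta<1$.

Then the following hold, with constants that do not depend on the network within the class.

1. The input constraints are satisfied. The DMPC problem is feasible at all $t\ge t_i$ with horizon at most $\max\{N,N^*\}$, where $N^*$ may depend on $\mathbf x(0)$ but not on $N$.
2. There are $t^\sharp$ and $C$, which may depend on $\mathbf x(0)$, such that $c_i(t)=0$ for $t\ge t^\sharp$ and $\delta(\mathbf x(t))\le C\beta^t$ for all $t$.
3. There are $\delta_0>0$ and $C_1$, independent of $\mathbf x(0)$, with the following property. If $\delta(\mathbf x(0))\le\delta_0$, then $c_i\equiv0$, the horizon stays equal to $N$, and $\delta(\mathbf x(t))\le C_1\beta^t\delta(\mathbf x(0))$.

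If $\rho(A)\le1$, the conditions on $\mathbf x(0)$ in (a) and (b) are void.

*Proof.* We first verify (9) in each case.

*Case (a).* For $t<T$, monotonicity gives $\varphi_{S_i(t)}(t+1)\le\varphi_{\mathcal V}(T)<1$. So no agent starts before $T$. From time $T$ on, $S_i(t)=\mathcal V$ for all $i$. All agents therefore start at the same time $t^*$, namely the first $t\ge T$ with $t=D$ or $\varphi_{\mathcal V}(t+1)\ge1$.

Moreover $\varphi_{\mathcal V}(t^*)<1$. If $t^*=T$, this is the hypothesis. Otherwise it holds because test (4) failed at $t^*-1$.

The agents thus compute the same $p_i^1$ and the same $\varepsilon_i>0$, and these do not depend on the network. By (5), the vectors $p_i^k$ never change. Hence $w_i\equiv0$ and $z_i\equiv z_j$, and (9) holds for any $\beta_0\in(0,\beta)$.

*Case (b).* Lemma 4 applies. At the jump time $t=(k+1)D-1$ it gives
$$\frac{\gamma_i(w_i(t))}{\theta_i(t)}\le4k(k+1)\,\gamma_+\|A_u^{(k+1)D}\|\,3\kappa_22^{-k}\delta_u(\mathbf x(0))\le\kappa_3r_D\le\tfrac12 .$$
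If $A_u$ is absent, the left side is zero.

Choose $\beta_0$ with $\rho(A)2^{-1/D}<\beta_0<\beta$. Then $\|A^t\|2^{-k(t)}\le2\|A^t\|2^{-t/D}$ is bounded by a multiple of $\beta_0^t$. By (12), there is a constant $C'$, independent of $\mathbf x(0)$ and the network, such that for $t\ge D$,
$$\|w_i(t)\|+\|z_i(t)-z_j(t)\|\le C'\beta_0^t\,\delta(\mathbf x(0)). \tag{13}$$
Together with part 1) of Lemma 4, this gives (9). Note that (13) holds trivially in case (a).

In both cases, 1) now follows from Lemma 2 and $\sigma_i(t)\mathcal U_i\subseteq\mathcal U_i$. Statement 2) follows from Lemma 3, (13) and
$$\|x_i-x_j\|\le\|e_i\|+\|e_j\|+\|z_i-z_j\|. \tag{14}$$

For 3), take $\delta_0$ so small that part 1) of Lemma 4 applies. Let $\tilde e_i$ solve $\tilde e_i(t+1)=A_K\tilde e_i(t)+w_i(t)$ with $\tilde e_i(D)=e_i(D)$. By Lemma 4 and (13), $\|\tilde e_i(t)\|\le C''\beta^t\delta(\mathbf x(0))$ with a uniform $C''$.

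After decreasing $\delta_0$, we have $\tilde e_i(t)\in\frac12\Omega_i$ for all $t\ge D$. Induction with Lemma 1 shows that $c_i(t)=0$, $N_i(t)=N$ and $e_i(t)=\tilde e_i(t)$. Now use (13) and (14) for $t\ge D$, and $\delta(\mathbf x(t))\le\|A^t\|\delta(\mathbf x(0))$ for $t<D$. ∎

**Remark 3.** By Remark 1, case (a) with $D=d\bar\tau$ covers the networks of [1]. It needs no condition on the Laplacian spectrum and no relation between $N$ and $\bar\tau$. The region is determined by the latency that actually occurs, so a conservative $D$ does not shrink it.

**Remark 4.** Two practical modifications leave the proof of case (a) intact.

- Waiting until the last safe moment can make $\varepsilon_i$ small and $N^*$ large. Replacing $1$ by $\alpha\in(0,1)$ in (4) gives the region $\alpha\mathcal R_T$ and ensures $\varepsilon_i\ge(1-\alpha)/2$.
- Let $\mathcal K_i^L$ be obtained by truncating the series for $\mathcal K_i$ after $L$ terms, so that $\mathcal K_i=\mathcal K_i^L+A_u^{-L}\mathcal K_i$. Given $\eta\in(0,1)$, comparing support functions yields $(1-\eta)\mathcal K_i\subseteq\mathcal K_i^L\subseteq\mathcal K_i$ for large $L$. Using the gauge of $\mathcal K_i^L$ in the algorithm gives the region $(1-\eta)\mathcal R_T$. For polytopic $\mathcal U_i$, test (4) is then a linear program.

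### C. Limits of all protocols

We first show that $\mathcal R_T$ cannot be enlarged. Some normalization is needed, because a protocol could favor particular states, for instance by regulating every agent to the origin. We therefore compare regions that depend only on the disagreement. The protocol itself is unrestricted.

**Theorem 2.**

1. If some admissible inputs keep $\delta(\mathbf x(t))$ bounded, then $\mathbf x(t)\in\overline{\mathcal R}_0$ for all $t$.
2. Consider the complete graph with all delays equal to $T\ge1$, which has latency at most $T$. Suppose a protocol keeps $\delta(\mathbf x(t))$ bounded on this network from each state in a set $\mathcal X$ with $\mathcal X+\mathcal C=\mathcal X$. Then $\mathcal X$ lies in a translate of $\overline{\mathcal R}_T$. If $\mathcal X\supseteq\mathcal R_T$, then $\mathcal X\subseteq\overline{\mathcal R}_T$.

*Proof.* We may assume that $A_u$ is present.

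1) The limits
$$y_i=\lim_{t\to\infty}A_u^{-t}x_i^u(t)=x_i^u(0)+\sum_{k\ge0}A_u^{-k-1}B_uu_i(k)$$
exist. Bounded disagreement forces them to have a common value $y$. Then $x_i^u(0)-y\in\mathcal K_i$ for all $i$, so $\varphi_{\mathcal V}(0,\mathbf x(0))\le1$. The same argument applies from any later time.

2) No packet arrives before time $T$. Hence $u_i(0),\dots,u_i(T-1)$ are functions of $x_i(0)$ alone, and
$$f_i(x_i(0))=\operatorname{col}\Big(\sum_{k<T}A_u^{-k-1}B_uu_i(k),\ 0\Big)$$
defines a bounded map $f_i:\mathbb R^n\to\mathbb R^n$. The vectors $x_i(T)$ and $A^T(x_i(0)+f_i(x_i(0)))$ have the same $u$-block.

Take $\mathbf x\in\mathcal X$ and $v\in\mathbb R^n$. Apply 1) at time $T$ to the execution with initial states $x_i+v$. Since $\overline{\mathcal R}_T+\mathcal C=\overline{\mathcal R}_T$, we obtain
$$\mathbf x+\operatorname{col}\big(f_1(x_1+v),\dots,f_M(x_M+v)\big)\in\overline{\mathcal R}_T\qquad\text{for all }v. \tag{15}$$

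Every abelian group has an invariant mean [19]. That is, there is a positive, translation-invariant linear functional $\mathfrak m$ on all bounded real functions on $\mathbb R^n$, with $\mathfrak m(1)=1$. Put $b_i=\mathfrak m(f_i)$ componentwise, and $\mathbf b=\operatorname{col}(b_1,\dots,b_M)$. The mean of $v\mapsto f_i(x_i+v)$ is $b_i$, whatever $x_i$ is.

A mean preserves non-strict linear inequalities, and $\overline{\mathcal R}_T$ is an intersection of closed half-spaces. Averaging (15) over $v$ therefore gives $\mathcal X+\mathbf b\subseteq\overline{\mathcal R}_T$.

If $\mathcal X\supseteq\mathcal R_T$, it follows that $\overline{\mathcal R}_T+\mathbf b\subseteq\overline{\mathcal R}_T$. Then $k\mathbf b\in\overline{\mathcal R}_T$ for all $k\ge1$, so $\varphi_{\mathcal V}(T,\mathbf b)=0$ and $\delta_u(\mathbf b)=0$. The $x^0$-blocks of the $b_i$ vanish, so $\mathbf b\in\mathcal C$ and $\mathcal X\subseteq\overline{\mathcal R}_T$. ∎

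Part 2) concerns the worst network of a given latency. A protocol tailored to a known graph may have a larger region on that graph. The next result shows that such a region can be kept, up to an arbitrarily small loss, while consensus is made exact.

**Corollary 1.** Let the graph be fixed and strongly connected, with diameter $d$ and delays at most $\bar\tau$. Let the agents know the graph, their labels, $\bar\tau$ and all sets $\mathcal U_j$. Suppose some protocol keeps $\delta(\mathbf x(t))$ bounded from each state in a set $\mathcal X$ when all delays equal $\bar\tau$. Then, for every $\alpha\in(0,1)$, there is a protocol that reaches consensus exponentially from each state in $\alpha\mathcal X$, for all admissible delays.

*Proof.* Let each packet repeat its sender's earlier packets. By holding messages back, the agents can then reproduce the network in which all delays equal $\bar\tau$.

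Before time $T=d\bar\tau$, they run the given protocol on the states $x_i/\alpha$ and apply $\alpha$ times its inputs, which is admissible. They also relay their labeled initial states. By linearity and part 1) of Theorem 2, $\varphi_{\mathcal V}(0,\mathbf x(T))\le\alpha$.

At time $T$, every agent knows $\mathbf x(0)$ and can compute $\mathbf x(T)$ by simulation. The agents reset the clock and run Algorithm 1 with complete lists and $t_i=0$. They obtain a common reference, with $\varepsilon_i\ge(1-\alpha)/2$ and $w_i\equiv0$. Lemmas 2 and 3 apply. ∎

The argument is unchanged if neighbors exchange their initial data without delay, as they do in [1]. It therefore applies to the protocol of [1].

We now show that the condition $\rho(A)^D<2$ in case (b) cannot be relaxed.

**Theorem 3.** Let $M\ge3$ and $q=\rho(A)^D>1$. For every protocol and every open set $\mathcal O\supseteq\mathcal C$, there is an initial state in $\mathcal O$ with the following properties.

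1. For some $\Delta_0>0$ and all large $k$, there is a $D$-nonsplit network on which $\delta(\mathbf x(kD))\ge\frac12\Delta_0(q/2)^k$.
2. If $q>2$, there is a $D$-nonsplit network on which $\delta(\mathbf x(kD))\to\infty$.
3. If $q=2$, there is a $D$-nonsplit network on which $\delta(\mathbf x(t))$ does not tend to zero.

*Proof.* **Step 1: limiting modes.** Take an eigenvalue $\lambda$ with $|\lambda|=\rho(A)$. Let $\psi$ be a complex row vector with $\psi A=\lambda\psi$ and $\|\psi\|_1=1$, so that $|\psi x|\le\|x\|$. Put
$$R=\frac{\max_i\max_{u\in\mathcal U_i}|\psi Bu|}{|\lambda|-1}.$$
By (1), in every execution the limit $y_i=\lim_t\lambda^{-t}\psi x_i(t)$ exists, and
$$|\psi x_i(t)-\lambda^ty_i|\le R\qquad\text{for all }t. \tag{16}$$

**Step 2: the initial state.** Let $G_i(x)$ be the value of $y_i$ when agent $i$ starts at $x$ and never receives a packet. Suppose $G_1(x_1)=G_2(x_2)$ for all $\mathbf x\in\mathcal O$. Then, for each $v$, we have $G_1(x)=G_2(v)$ for all $x$ near $v$. So $G_1$ is locally constant, and hence constant on $\mathbb R^n$. This contradicts $|G_1(x)-\psi x|\le R$.

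We may therefore fix $\mathbf x(0)\in\mathcal O$ with
$$\Delta_0=|G_1(x_1(0))-G_2(x_2(0))|>0 .$$

**Step 3: the networks.** To each word $\omega=\omega_1\omega_2\cdots$ over $\{1,2,3\}$, associate the following network. All packets broadcast at times $(k-1)D,\dots,kD-1$ are delivered at time $kD$ to every agent except $\omega_k$, which receives nothing. Every agent hears from $\omega_k$ in that window, so the network is $D$-nonsplit.

For a word $\pi$ of length $k$, the states at time $kD$ are the same for all infinite words that begin with $\pi$. Let $\chi_i(\pi)=\psi x_i(kD)$. For $i\in\{1,2,3\}$, let $g_i(\pi)$ be the value of $y_i$ on the network $\pi iii\cdots$. By (16) and the definition,
$$|\chi_i(\pi)-\lambda^{kD}g_i(\pi)|\le R,\qquad g_i(\pi i)=g_i(\pi),\qquad g_i(\emptyset)=G_i(x_i(0)). \tag{17}$$

Let $\{i,j,l\}=\{1,2,3\}$. On the networks $\pi illl\cdots$ and $\pi jlll\cdots$, agent $l$ receives identical packets up to time $(k+1)D$ and none afterwards. Its two trajectories coincide, so for all $h\ge0$,
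$$g_l(\pi i)=g_l(\pi j),\qquad\chi_l(\pi il^h)=\chi_l(\pi jl^h). \tag{18}$$
Here $l^h$ is the letter $l$ repeated $h$ times.

**Step 4: a binary tree.** The nodes are triples $\nu=(\pi,i,j)$ with $i\ne j$, and the root is $(\emptyset,1,2)$. The children of $(\pi,i,j)$ are $(\pi i,i,l)$ and $(\pi j,l,j)$, where $l$ is the third letter. Put
$$\Delta(\nu)=g_i(\pi)-g_j(\pi),\qquad s(\nu)=\chi_i(\pi)-\chi_j(\pi).$$

An infinite branch $(\nu_k)$ determines a network, and on that network $|s(\nu_k)|\le\delta(\mathbf x(kD))$. At depth $k$, (17) gives
$$|s(\nu)-\lambda^{kD}\Delta(\nu)|\le2R. \tag{19}$$

By (17) and (18), $\Delta(\nu)$ is the sum of the values of $\Delta$ at the two children of $\nu$. So one child has at least half its modulus. By always passing to such a child, from any node $\nu$ of depth $k$ we obtain a branch with
$$|s(\nu_{k+h})|\ge(q/2)^hq^k|\Delta(\nu)|-2R\qquad(h\ge0). \tag{20}$$
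Starting from the root proves 2).

Next, the sum of $s$ over the descendants of $(\pi,i,j)$ that lie $h$ levels below it equals $\chi_i(\pi i^h)-\chi_j(\pi j^h)$. This is clear for $h=0$. If it holds for $h$, then for $h+1$ the two children contribute
$$\big[\chi_i(\pi i^{h+1})-\chi_l(\pi il^h)\big]+\big[\chi_l(\pi jl^h)-\chi_j(\pi j^{h+1})\big],$$
and the middle terms cancel by (18).

At the root, (17) gives $|\chi_1(1^k)-\chi_2(2^k)|\ge q^k\Delta_0-2R$. Hence
$$2^{-k}\sum_{\nu\text{ of depth }k}|s(\nu)|\ge2^{-k}\big(q^k\Delta_0-2R\big). \tag{21}$$
Some node of depth $k$ attains at least this average. Since $q>1$, this proves 1).

**Step 5: the case $q=2$.** If some node $\nu$ of depth $k$ has $2^k|\Delta(\nu)|>2R$, then (20) proves 3). Otherwise (19) gives $|s|\le4R$ at every node.

Choose a branch by independent fair coin tosses. The left side of (21) is $\mathbb E|s(\nu_k)|$. Since the variables are uniformly bounded, the reverse Fatou lemma gives
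$$\mathbb E\limsup_k|s(\nu_k)|\ge\limsup_k\mathbb E|s(\nu_k)|\ge\Delta_0 .$$
So $\limsup_k|s(\nu_k)|>0$ on some branch, which proves 3). ∎

**Corollary 2.** Let $M\ge3$. There is a protocol that reaches consensus on every $D$-nonsplit network, from every state in some open neighborhood of $\mathcal C$, if and only if
$$\rho(A)^D<2 .$$
Suppose moreover that $(A,B)$ is controllable and $1<\rho(A)^D<2$. Call $\beta$ *achievable* if some protocol ensures $\delta(\mathbf x(t))\le C\beta^t$ from each state of such a neighborhood, with $C$ independent of the network. Then the infimum of the achievable $\beta$ is $\rho(A)2^{-1/D}$.

*Proof.* Combine case (b) of Theorem 1 with Theorem 3. For the rate, choose $K$ with $\rho(A_K)=0$. ∎

**Remark 5.** The input bounds are what create the threshold. On the networks of Step 3, counted as one round per window, the MinMax algorithms of [20] make all agents eventually hold the same vector $p$. Without input bounds, the feedback $K(x_i-A^tp)$ would then give consensus for any stabilizable pair $(A,B)$.

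## VI. Numerical examples

All values below come from closed formulas rather than simulation.

**Example 1: semi-stable agents.** In the first example of [1], $A$ is a primitive stochastic matrix with left eigenvector $(3,22,4,13,2)$. The product of this vector with the first column of $B$ is $3.34\ne0$. So $(A,B)$ is stabilizable and $\rho(A)=1$. Theorem 1 gives exponential consensus from every initial state, on every network that has latency at most $D$ or is $D$-nonsplit.

**Example 2: unstable oscillators.** The second example of [1] has four agents on a ring, with $\bar\tau=2$ and
$$A=\begin{bmatrix}0&1\\-1.15&0\end{bmatrix},\qquad B=\begin{bmatrix}0.5\\0.5\end{bmatrix},\qquad|u_i|\le0.1 .$$
The initial states are $(-0.18,0.21)$, $(0.32,-0.18)$, $(-0.29,-0.14)$ and $(-0.22,0.24)$.

Write $x=\mu_1AB+\mu_2B$. Since $A^2=-1.15I$, the set $\mathcal K_i$ is the square $|\mu_1|,|\mu_2|\le2/3$, and $A$ maps $(\mu_1,\mu_2)$ to $(\mu_2,-1.15\mu_1)$. The initial values of $\mu_1$ and $\mu_2$ span intervals of lengths about $0.893$ and $0.615$. Hence
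$$\varphi_{\mathcal V}(T)\approx0.670\cdot1.15^{\lceil T/2\rceil}.$$

The latency is at most $4$, and $\varphi_{\mathcal V}(4)\approx0.886<1$. So Algorithm 1 with $D=4$ reaches exact consensus for every admissible delay pattern. Since $\varphi_{\mathcal V}(5)\approx1.019$, this initial state lies outside $\overline{\mathcal R}_5$. On $D$-nonsplit networks, local consensus is achievable exactly when $D\le9$.

**Example 3: a ring that admits no static gain.** Let $x_i(t+1)=1.1x_i(t)+u_i(t)$ with $|u_i|\le1$, on a ring of $20$ agents. With the weights of [1], the extreme nonzero Laplacian eigenvalues are $\lambda_2=1-\cos(\pi/10)$ and $\lambda_M=2$. The gain condition of [1] would require
$$1.1<\frac{\lambda_M+\lambda_2}{\lambda_M-\lambda_2}\approx1.050,$$
so the theorem of [1] does not apply.

Here $\mathcal K_i=[-10,10]$ and $\mathcal R_T=\{\delta<20\cdot1.1^{-T}\}$. For $\bar\tau=2$ and $D=20$, Algorithm 1 reaches consensus whenever $\delta(\mathbf x(0))\le2.97$. On $D$-nonsplit networks, local consensus is achievable exactly when $D\le7$.

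## VII. Conclusion

For identical stabilizable linear agents with bounded convex inputs and a common clock, a DMPC protocol reaches exact consensus under varying delays. When the latency has a known bound, its region is maximal in the sense of Theorem 2. On $D$-nonsplit networks with at least three agents, it works under the condition $\rho(A)^D<2$, which every deterministic protocol needs.

The radius $r_D$ in the second case is not claimed to be optimal. The threshold for two agents, randomized protocols, model errors, finite-precision arithmetic and state constraints are not treated here.
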